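\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\Om}{\Omega}
\newcommand{\mO}{\mathcal O}
\newcommand{\mA}{\mathcal A}
\newcommand{\mL}{\mathcal L}
\newcommand{\D}{\mathrm D}
\newcommand{\Dk}{\mathrm D^{\vec k}}
\newcommand{\E}{\mathrm E}
\newcommand{\HH}{\mathrm H}
\newcommand{\LL}{\mathrm L}
\newcommand{\CC}{\mathrm C}
\newcommand{\W}{\mathrm W}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\e}{\varepsilon}
\newcommand{\sub}{\subseteq}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
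\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Characterisation and non-locality of absolute minimisers]{Characterisation of $\mathrm C^k$ absolute minimisers in $\mathrm L^\infty$ and the non-locality of vectorial absolute minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By the theorems of Aronsson and Jensen, the scalar absolute minimisers of $\|\D u\|_{\LL^\infty}$ are the solutions of a single PDE. For vectorial and higher order functionals, the general criteria available, including the recent semi-differential inequality of Katzourakis, have to be checked on every subdomain or for every variation. We determine the Euler--Lagrange conditions behind these criteria for $\CC^k$ maps and functionals of order $k$, in all dimensions. The supremand is continuous and is either convex in the jet variable, or continuously differentiable, level-convex and non-degenerate in it. We prove that a $\CC^k$ map is an absolute minimiser \emph{if and only if} it solves the Aronsson system in a viscosity sense and a linear adjoint equation has a non-zero non-negative measure solution on each of at most countably many \emph{summits}, which are certain sets of local maxima of the energy density. In particular, the Aronsson system alone gives minimality at all but countably many energy levels. For $\|\D u\|_{\LL^\infty}$, with the Euclidean or the operator norm and with domain and target of dimension at least two, we deduce that \emph{absolute minimality is not a local property}, even for real analytic maps. Hence no system of PDEs for $u$ alone, with a local notion of solution, characterises it. We also confirm the conjecture that absolute minimisers need not solve the full $\infty$-Laplace system.
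\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\head{The context.} Let $n,N,k\in\N$ and let $\Om\sub\R^n$ be open. For $u:\Om\to\R^N$ we write $\Dk u=(u,\D u,\dots,\D^ku)$. This jet takes values in a product of spaces of symmetric tensors, denoted by $\R^{\vec M}$, whose elements are written $\bX=(\bX_0,\dots,\bX_k)$. A function $\HH:\Om\times\R^{\vec M}\to\R$ defines the supremal functional
\begin{equation}\label{1.1}
\E_\infty(u,\mO):=\operatorname*{ess\,sup}_{\mO}\HH\big(\cdot,\Dk u\big).
\end{equation}
We say that $u$ \emph{minimises on} a non-empty open set $\mO\Subset\Om$ if
\[
\E_\infty(u,\mO)\le \E_\infty(u+\phi,\mO)\quad\text{for all }\phi\in\W^{k,\infty}_0(\mO;\R^N).
\]
It is an \emph{absolute minimiser} on $\Om$ if it minimises on every such $\mO$. As is customary, only compactly contained subdomains are used.

For $N=k=1$ and $\HH=|\D u|^2$, the absolute minimisers are precisely the solutions of the $\infty$-Laplace equation. This is due to Aronsson \cite{A} for $\CC^2$ functions and to Jensen \cite{J} in general, and the scalar theory rests on it. This paper asks what replaces that equivalence for general $n,N,k$.

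\head{State of the art.} Smooth absolute minimisers are known in several settings \cite{K1,KP,K2} to solve the (tangential) \emph{Aronsson system}
\begin{equation}\label{1.2}
\HH_{,\bX_k}\big(\cdot,\Dk u\big):(\D h)^{\otimes k}=0,\qquad h:=\HH\big(\cdot,\Dk u\big).
\end{equation}
The converse fails already for $n=N=k=1$, by examples of Yu \cite{Y}. For $\HH=|\D u|^2$, approximation in $\LL^p$ leads to the larger \emph{$\infty$-Laplace system} of \cite{K1},
\begin{equation}\label{1.3}
\D u\,\D\big(|\D u|^2\big)=0,\qquad |\D u|^2[\![\D u]\!]^\perp\Delta u=0,
\end{equation}
where $[\![\D u]\!]^\perp$ is the projection onto the orthogonal complement of the range of $\D u$. This system is not sufficient either \cite{KS}. It is conjectured that it is not necessary \cite[\S3.7]{AK}.

Katzourakis \cite{K2} recently computed the semi-differential of \eqref{1.1}. For level-convex non-degenerate supremands he identified its non-negativity, along every variation, as the counterpart of the Euler--Lagrange equations. Dual criteria in terms of measures or currents appear in \cite{EY,AyK,KM,M}. They concern one domain at a time, so absolute minimality corresponds to a family of equations indexed by all subdomains, a drawback stressed in \cite{K2}. More is known for second order functionals built on an elliptic operator \cite{CKM2}. There are also characterisations of other minimality notions, namely tightness for some classes of smooth maps \cite{SS} and minimality under compactly supported variations \cite{CKM1}.

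\head{Synopsis of main results.} We solve the semi-differential inequality for $\CC^k$ maps, in the sense that we eliminate both the subdomains and the variations from it. What remains is \eqref{1.2}, together with at most countably many linear equations on sets determined by $u$ (Theorem \ref{T1}). These conditions take an explicit form in the elliptic and the first order cases (Theorem \ref{T2}). The second condition is global, and for the model vectorial functionals no local condition can replace it (Theorem \ref{T3}).

\head{The setting.} Throughout, $\HH$ is continuous on $\Om\times\R^{\vec M}$ and satisfies at least one of the following hypotheses.
\begin{itemize}
\item[(H1)] The derivative $\HH_{,\bX}$ exists and is continuous on $\Om\times\R^{\vec M}$. For each $x$, the function $\HH(x,\cdot)$ has convex sublevel sets, and all its critical points are global minima.
\item[(H2)] For each $x$, the function $\HH(x,\cdot)$ is convex.
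\end{itemize}
The structural conditions in (H1) are those of \cite{K2}. Hypothesis (H2) admits non-smooth supremands, such as the operator norm of $\D u$, which governs Lipschitz extensions. No coercivity is required. Given $u\in\CC^k(\Om;\R^N)$, we set
\[
h(x):=\HH\big(x,\Dk u(x)\big),\qquad \mA(x):=\partial_{\bX}\HH\big(x,\Dk u(x)\big)\sub\R^{\vec M}.
\]
Here $\partial_\bX\HH$ is $\{\HH_{,\bX}\}$ under (H1) and the convex subdifferential under (H2). For $\bA\in\R^{\vec M}$ and $\nu\in\R^n$ we write $\bA_k[\nu]:=\bA_k:\nu^{\otimes k}\in\R^N$. Smooth means $\CC^\infty$, and local maxima need not be strict.

\begin{definition}[Characteristic vectors and sets]\label{D1}
A vector $\nu\in\R^n$ is \emph{characteristic at} $x$ if $\bA_k[\nu]=0$ for some $\bA\in\mA(x)$. A set $F\sub\Om$ is \emph{characteristic} if $\D\psi(x)$ is characteristic at $x$ whenever $\psi$ is smooth near $x\in F$ and $\psi|_F$ has a local maximum at $x$.

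We say that $u$ \emph{solves the Aronsson system in the viscosity sense} if $\D\psi(x)$ is characteristic at $x$ whenever $\psi$ is smooth near $x\in\Om$ and $h-\psi$ has a local maximum at $x$.
\end{definition}

The test functions touch the scalar $h$ rather than $u$, so the notion makes sense for all $N$ and $k$. If (H1) holds and $h\in\CC^1(\Om)$, it is equivalent to \eqref{1.2}; see Lemma \ref{Lchar}.

\begin{definition}[Summits and multipliers]\label{D2}
A non-empty set $S\sub\{h=t\}$ is a \emph{summit of height} $t$ if:
\begin{itemize}
\item[(S1)] the set $\{h\ge t\}\setminus S$ is closed in $\Om$ and characteristic;
\item[(S2)] some compact set $C\sub S$, called a \emph{core}, meets every non-empty characteristic set which is a relatively closed subset of $S$.
\end{itemize}
Then $G_S:=S\cup\{h<t\}$ is open and $S$ is closed in $G_S$. A \emph{multiplier} on $S$ is a non-zero Radon measure $\sigma\ge0$ on $G_S$, concentrated on $S$, such that
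\begin{equation}\label{1.4}
\int\bA:\Dk\psi\,\mathrm d\sigma=0\qquad\text{for all }\psi\in\CC^\infty_c(G_S;\R^N),
\end{equation}
for some Borel map $\bA$ with $\bA(x)\in\mA(x)$ for $\sigma$-a.e.\ $x$.
\end{definition}

Every point of a summit is a local maximum of $h$. Under (H1), equation \eqref{1.4} is the usual Euler--Lagrange system with the weight $\sigma$:
\[
\sum_{j=0}^k(-1)^j\dv^j\Big(\sigma\,\HH_{,\bX_j}\big(\cdot,\Dk u\big)\Big)=0\quad\text{in }G_S.
\]

\head{Characterisation of absolute minimisers.} The principal result is the following.

\begin{theorem}[The Euler--Lagrange conditions in $\LL^\infty$]\label{T1}
Let $\HH$ be continuous and satisfy \emph{(H1)} or \emph{(H2)}, and let $u\in\CC^k(\Om;\R^N)$. Then $u$ has at most countably many summits, and $u$ is an absolute minimiser of \eqref{1.1} on $\Om$ if and only if
\begin{itemize}
\item[\emph{(A)}] $u$ solves the Aronsson system in the viscosity sense, and
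\item[\emph{(B)}] every summit of $u$ carries a multiplier.
\end{itemize}
More precisely, suppose that \emph{(A)} holds and fix $t\in\R$. Then $u$ minimises on every $\mO\Subset\Om$ with $\E_\infty(u,\mO)=t$ if and only if every summit of height $t$ carries a multiplier.
\end{theorem}

The next statement is an immediate consequence.

\begin{corollary}[Sufficiency of the Aronsson system]\label{C1}
In the setting of Theorem \ref{T1}, suppose that \emph{(A)} holds. Then there is an at most countable set $T\sub\R$ such that $u$ minimises on every $\mO\Subset\Om$ with $\E_\infty(u,\mO)\notin T$. If $h$ has no local maximum in $\Om$, then $u$ is an absolute minimiser.
\end{corollary}

The class $\CC^k$ has one derivative fewer than \eqref{1.2} involves. In the scalar model case it contains all absolute minimisers, by \cite{Sa} for $n=2$ and the recent preprint \cite{O} for $n\ge3$. We do not characterise absolute minimisers which are merely $\W^{k,\infty}$. Remark \ref{Rlip} shows that the direct extension of Theorem \ref{T1} to that class is false.

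\head{Explicit forms.} Suppose for a moment that $k=1$ and $\mA(x)=\{\bA(x)\}$. We denote the rows of $\bA_1$ by $V_1,\dots,V_N$ and the components of $\bA_0$ by $c_1,\dots,c_N$. If the fields $V_\alpha$ are locally Lipschitz, the \emph{orbit} of a point is the set reached from it by following finitely many integral curves of $\pm V_1,\dots,\pm V_N$ in $\Om$.

\begin{theorem}[Explicit forms of the conditions]\label{T2}
In the setting of Theorem \ref{T1}, the following hold.
\begin{itemize}
\item[\emph{(i)}] Suppose that $\Om$ is connected and that no $\nu\neq0$ is characteristic at any point. Then $u$ is an absolute minimiser if and only if $h$ is constant and $S=\Om$ carries a multiplier.
\item[\emph{(ii)}] Suppose that $k=1$, $\mA=\{\bA\}$ and the $V_\alpha$ are locally Lipschitz. Then \emph{(A)} holds if and only if $h$ is constant on orbits. In that case $S$ is a summit of height $t$ if and only if it is relatively open in $\{h\ge t\}$ and is the union of the orbits through some non-empty compact subset of $\{h=t\}$.
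\item[\emph{(iii)}] Suppose in \emph{(ii)} that $\Om$ is connected, $\bA$ is smooth, and the $V_\alpha$ together with their iterated Lie brackets span $\R^n$ at every point. Then $u$ is an absolute minimiser if and only if $h$ is constant and there is $f\in\CC^\infty(\Om)$ with
\[
\dv V_\alpha+V_\alpha\cdot\D f=c_\alpha,\qquad\alpha=1,\dots,N.
\]
\item[\emph{(iv)}] Let $\HH=|\D u|^2$ with the Euclidean norm, let $\Om$ be connected, and let $u$ be a $\CC^2$ immersion. Then $u$ is an absolute minimiser if and only if it solves \eqref{1.3} and
\[
\omega_u:=(\D u^\top\D u)^{-1}\D u^\top\Delta u
\]
is the gradient of a function in $\CC^1(\Om)$.
\end{itemize}
\end{theorem}

Thus, for $\CC^3$ immersions, what \eqref{1.3} lacks is the third order system $\operatorname{curl}\omega_u=0$ and the vanishing of the periods of $\omega_u$.

\head{Non-locality.} Call $u$ \emph{locally absolutely minimising} if every point has a neighbourhood on which $u$ is an absolute minimiser.

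\begin{theorem}[Absolute minimality is not described by a PDE]\label{T3}
Let $n,N\ge2$ and $k=1$, and let $\HH$ be the square of either the Euclidean or the operator norm of $\D u$.
\begin{itemize}
\item[\emph{(i)}] There is a real analytic map on $\R^n\setminus\{0\}$ which is locally absolutely minimising but is not an absolute minimiser. For $n=2$ and the Euclidean norm, it can be chosen to be an immersion. For $n\ge3$ and either norm, there is also such a map on a ball.
\item[\emph{(ii)}] For every $m\in\N$ there is a real analytic map $u$ on a ball with the following two properties. It is not an absolute minimiser on any neighbourhood of the centre. At each point $x$, its $m$-jet is that of a real analytic map which is an absolute minimiser near $x$.
\item[\emph{(iii)}] The map $u(x)=(\cos x_n,\sin x_n,0,\dots,0)$ is an absolute minimiser on $\R^n$, and it violates \eqref{1.3} at every point.
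\end{itemize}
\end{theorem}

Being a classical, weak or viscosity solution of a system for $u$ is a local property. By (i), no such system characterises vectorial absolute minimisers, in any class of maps containing the analytic ones. In this sense Jensen's theorem has no vectorial counterpart. By (ii), even local absolute minimality cannot be expressed by a pointwise condition on finitely many derivatives, however discontinuous its coefficients. Part (iii) confirms the conjecture of \cite[\S3.7]{AK}. For the operator norm, absolutely minimising maps which violate the corresponding limiting system were given in \cite[Example 3.1]{SS}.

\head{The method.} The proof starts from the criterion of \cite{K2}, which we reprove in the form we need (Lemma \ref{Ldescent}). It has two main steps. The first glues small local variations into barriers which reach every part of a summit (Section \ref{S3}). The second shows that a variation which lowers the energy forces its domain, however irregular, to be uniformly non-characteristic near the maximum set of $h$ (Section \ref{S4}). Other characteristic sets must then stay at a definite distance from that maximum set, and this produces a summit.

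Closed sets with characteristic normals come from Bony's maximum principle \cite{B} and from Holmgren's theorem as presented in \cite[\S\S8.5--8.6]{H2}. The use of the Hahn--Banach theorem to produce measures is in the spirit of Sullivan \cite{Su}. Equations of the type \eqref{1.4} on a fixed domain go back to \cite{EY,AyK}.

\section{Preliminaries and descent variations}\label{S2}

\head{Generalities.} We write $\B_r(x)$ for open balls, $\mL^n$ for the Lebesgue measure and $\chi_E$ for the indicator function of $E$. For $\mO$ open and bounded, we regard $\W^{k,\infty}_0(\mO;\R^N)$ as the space of those $\phi\in\W^{k,\infty}(\R^n;\R^N)$ for which $\phi,\D\phi,\dots,\D^{k-1}\phi$ vanish outside $\mO$. Then $\D^k\phi=0$ a.e.\ outside $\mO$, and Taylor's formula gives
\begin{equation}\label{2.1}
|\phi(x)|\le\|\D^k\phi\|_{\LL^\infty}\dist(x,\R^n\setminus\mO)^k.
\end{equation}
Cutting off and mollifying shows that this space is the sequential weak* closure of $\CC^\infty_c(\mO;\R^N)$.

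Until the end of Section \ref{S5}, $\HH$ and $u$ are as in Theorem \ref{T1}. The sets $\mA(x)$ are non-empty, compact, convex and locally uniformly bounded, and $\mA$ has closed graph. Hence
\[
\ell(x,\bY):=\max_{\bA\in\mA(x)}\bA:\bY
\]
is locally bounded, upper semicontinuous, and sublinear in $\bY$. It is the one-sided derivative of $\HH(x,\cdot)$ at $\bX=\Dk u(x)$ in the direction $\bY$. Moreover,
\begin{equation}\label{2.2}
\HH\big(x,\Dk u(x)+\bY\big)<h(x)\quad\Longrightarrow\quad\ell(x,\bY)<0.
\end{equation}
Under (H2) this is the subgradient inequality. Under (H1), the inequality on the left shows that $\HH_{,\bX}(x,\bX)\ne0$. It persists for all $\bY'$ near $\bY$, and level-convexity gives $\HH_{,\bX}(x,\bX):\bY'\le0$ for these $\bY'$. This forces strict inequality at $\bY$.

\head{Variations.} A \emph{variation} is a pair $(\phi,\mO)$, with $\mO\Subset\Om$ open and possibly empty, and $\phi\in\W^{k,\infty}_0(\mO;\R^N)$. Its \emph{graph} $\Gamma(\phi,\mO)$ is the support of the image of $\mL^n|_\mO$ under $x\mapsto(x,\Dk\phi(x))$. The graph is compact, projects onto $\overline\mO$, and contains $(x,\Dk\phi(x))$ for a.e.\ $x\in\mO$. Each of its points is a limit of points $(x_j,\Dk\phi(x_j))$, with $x_j\in\mO$ outside any prescribed nullset. We say that $(\phi,\mO)$ \emph{descends on} $E\sub\Om$ if
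\[
\ell(x,\bY)<0\quad\text{whenever }(x,\bY)\in\Gamma(\phi,\mO)\text{ and }x\in E.
\]

\begin{lemma}[Descent criterion, cf.\ \cite{K2}]\label{Ldescent}
Let $\mO\Subset\Om$ be open and non-empty, and set $t:=\E_\infty(u,\mO)$ and $K:=\overline\mO\cap\{h=t\}$. Then $u$ fails to minimise on $\mO$ if and only if some variation $(\phi,\mO)$ descends on $K$.
\end{lemma}

\pf{Lemma \ref{Ldescent}} Write $\Gamma=\Gamma(\phi,\mO)$. By continuity,
\[
\E_\infty(u+s\phi,\mO)=\max_{(x,\bY)\in\Gamma}\HH\big(x,\Dk u(x)+s\bY\big).
\]
If this is less than $t$ for $s=1$, then $(\phi,\mO)$ descends on $K$ by \eqref{2.2}.

Conversely, suppose that $(\phi,\mO)$ descends on $K$. For $s>0$, consider the relatively open set $\Gamma_s\sub\Gamma$ on which $\HH(x,\Dk u(x)+s\bY)<t$. Each $(x,\bY)\in\Gamma$ lies in $\Gamma_s$ for all small $s$, because either $h(x)<t$, or $h(x)=t$ and $\ell(x,\bY)<0$. Together with level-convexity, this gives $\Gamma_s\sub\Gamma_{s'}$ for $0<s'<s$. By compactness $\Gamma=\Gamma_s$ for some $s$, and then $\E_\infty(u+s\phi,\mO)<t$. \qed

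\begin{lemma}[Freezing, mollifying and adding variations]\label{Lcalc}\
\begin{itemize}
\item[\emph{(i)}] Let $(\phi,\mO)$ descend on a compact set $K\sub\overline\mO$. Then there are $c,r>0$ such that, whenever $\dist(x,K)<r$, we have $\B_r(x)\sub\Om$ and
\[
\ell\big(x,\Dk\phi(y)\big)\le-c\quad\text{for a.e. }y\in\mO\cap\B_r(x).
\]
\item[\emph{(ii)}] Let $G\sub\Om$ be open, let $E$ be closed in $G$, and let $(\phi,\mO)$ descend on $E$, with $\mO\Subset G$. Then there are $\psi\in\CC^\infty_c(G;\R^N)$ and a continuous function $b\ge0$ on $\R^n$, positive on $\overline\mO$, such that $\ell(\cdot,\Dk\psi)\le-b$ on $E$.
\item[\emph{(iii)}] Let $(\phi_1,\mO_1)$ and $(\phi_2,\mO_2)$ be variations, and let $(x,\bY)\in\Gamma(\phi_1+\phi_2,\mO_1\cup\mO_2)$. Then $\bY=\bY^1+\bY^2$, where for each $i$ either $(x,\bY^i)\in\Gamma(\phi_i,\mO_i)$, or $x\notin\mO_i$ and $\bY^i=0$. The first alternative holds for at least one $i$. In particular, if both variations descend on a set $E$, so does $(\phi_1+\phi_2,\mO_1\cup\mO_2)$.
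\end{itemize}
\end{lemma}

\pf{Lemma \ref{Lcalc}} (i) Otherwise there are $x_j\to x\in K$ and $(y_j,\bY^j)\to(x,\bY)$ in $\Gamma(\phi,\mO)$ with $\ell(x_j,\bY^j)>-1/j$. Upper semicontinuity gives $\ell(x,\bY)\ge0$, a contradiction.

(ii) Apply (i) to the compact set $K:=E\cap\overline\mO$. Choose $\delta\in(0,r)$ so small that the closed $\delta$-neighbourhood of $\mO$ lies in $G$ and meets $E$ only at points $x$ with $\dist(x,K)<r$. Let $\eta_\delta$ be a standard mollifier, positive exactly on $\B_\delta(0)$, and set $\psi:=\phi*\eta_\delta$. For $x\in E$ and $\bA\in\mA(x)$,
\[
\bA:\Dk\psi(x)=\int_\mO\bA:\Dk\phi(y)\,\eta_\delta(x-y)\,\mathrm dy\le-c\,(\chi_\mO*\eta_\delta)(x)=:-b(x).
\]

(iii) Outside a nullset, $(y,\Dk\phi_i(y))\in\Gamma(\phi_i,\mO_i)$ for $y\in\mO_i$, and $\Dk\phi_i(y)=0$ for $y\notin\mO_i$. Approximate $(x,\bY)$ using points $x_j\in\mO_1\cup\mO_2$ outside this nullset. Pass to a subsequence along which, for each $i$, the jets $\Dk\phi_i(x_j)$ converge and the $x_j$ lie either all inside or all outside $\mO_i$. The two limits are the required $\bY^i$. The last assertion follows from the sublinearity of $\ell$. \qed

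\section{Characteristic sets and barriers on summits}\label{S3}

The pairs $(x,\nu)$ with $\nu$ characteristic at $x$ form a closed subset of $\Om\times\R^n$. This set contains $\Om\times\{0\}$ and is invariant under multiplication of $\nu$ by real numbers. In particular, local minima may replace local maxima in the definition of a characteristic set.

If $\nu$ is not characteristic at $z$, the compact convex set $\{\bA_k[\nu]:\bA\in\mA(z)\}$ can be strictly separated from the origin. Hence there is $a\in\R^N$ with
\begin{equation}\label{3.1}
\ell\big(z,(0,\dots,0,a\otimes\nu^{\otimes k})\big)<0.
\end{equation}

\begin{lemma}[Properties of characteristic sets]\label{Lchar}\
\begin{itemize}
\item[\emph{(i)}] Unions and relatively open subsets of characteristic sets are characteristic.
\item[\emph{(ii)}] The closure in $\Om$ of a union of characteristic sets, each closed in $\Om$, is characteristic.
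\item[\emph{(iii)}] Condition \emph{(A)} holds if and only if $\{h\ge t\}$ is characteristic for every $t\in\R$. If $h\in\CC^1(\Om)$, it holds if and only if $\D h(x)$ is characteristic at $x$ for every $x\in\Om$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{Lchar}} Part (i) is immediate. To test whether a set $F$ closed in $\Om$ is characteristic, we may subtract $|\cdot-x|^2$ from $\psi$. We may therefore assume that $x$ is the only maximum point of $\psi$ on $F\cap\overline\B$, where $\B\Subset\Om$ is a small ball centred at $x$.

(ii) Let $F$ be the closure, and take members $F_j$ of the family and points $x_j\in F_j$ with $x_j\to x$. Let $y_j$ maximise $\psi$ on $F_j\cap\overline\B$. Since $\psi(y_j)\ge\psi(x_j)\to\psi(x)$, we have $y_j\to x$. For large $j$ the vector $\D\psi(y_j)$ is characteristic at $y_j$, and we pass to the limit.

(iii) If $h-\psi$ has a local maximum at $x$, then $\psi$ restricted to $\{h\ge h(x)\}$ has a local minimum at $x$. This proves one implication.

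For the other, assume (A) and let $F=\{h\ge t\}$, with $\psi,x,\B$ as above. Set $\beta_j(s):=j^{-1}e^{j(t-s)}$, and let $\psi-\beta_j(h)$ attain its maximum $m_j$ over $\overline\B$ at $y_j$. Since $m_j\ge\psi(x)-1/j$, the numbers $\beta_j(h(y_j))$ are bounded. So every limit point $y$ of $(y_j)$ satisfies $h(y)\ge t$ and $\psi(y)\ge\psi(x)$. Thus $y_j\to x$. For large $j$ we have $h\le\beta_j^{-1}(\psi-m_j)$ near $y_j$, with equality at $y_j$. The right hand side is smooth there, and its gradient is a non-zero multiple of $\D\psi$. By (A), the vector $\D\psi(y_j)$ is characteristic at $y_j$, and we let $j\to\infty$.

The last assertion follows from closedness, since the points at which $h$ can be touched from above by a paraboloid are dense. \qed

\medskip

The next result shows that, away from a neighbourhood of a core, nothing obstructs descent on a summit.

\begin{proposition}[Barriers]\label{Pbarrier}
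Let $S$ be a summit with core $C$, and let $U$ be open with $C\sub U\Subset G_S$.
\begin{itemize}
\item[\emph{(i)}] For every compact $E\sub S\setminus U$, there is a variation $(\phi,\mO)$ with $E\sub\mO\Subset G_S$ which descends on $S\setminus U$.
\item[\emph{(ii)}] For every compact $E\sub S$, there are $\psi_E\in\CC_c^\infty(G_S;\R^N)$ and $M_E>0$ such that
\begin{equation}\label{3.2}
\ell\big(\cdot,\Dk\psi_E\big)\le M_E\,\chi_U-\chi_E\quad\text{on }S.
\end{equation}
\end{itemize}
\end{proposition}

\pf{Proposition \ref{Pbarrier}} Call a variation $(\phi,\mO)$ a \emph{barrier} if $\mO\Subset G_S$ and it descends on $S\setminus U$. By Lemma \ref{Lcalc}(iii), finite sums of barriers are barriers. Let $R$ be the union of the domains of all barriers. Every compact subset of $R$ then lies in the domain of a single barrier. To prove (i), it suffices to show that
\[
F:=S\setminus(U\cup R)
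\]
is empty. Suppose that it is not.

\smallskip
\noindent{\bf Step 1.} The set $F$ is closed in $G_S$ and misses $C$, so by (S2) it is not characteristic. Hence there are $z\in F$ and a smooth $\psi$ such that $\psi|_F$ has a local maximum at $z$ and $\nu:=\D\psi(z)$ is not characteristic at $z$. We may assume that the maximum is strict and that $\psi(z)=0$. With $a$ as in \eqref{3.1}, set $w_\e:=a(\psi+\e)^k$. Then
\[
\Dk w_0(z)=\big(0,\dots,0,k!\,a\otimes\nu^{\otimes k}\big).
\]
By the upper semicontinuity of $\ell$, we can choose first $r>0$ and then $\e>0$ so small that $\B_{2r}(z)\Subset G_S$, the function $\psi$ is smooth near $\overline{\B_{2r}(z)}$, and
\begin{align}
\ell\big(\cdot,\Dk w_\e\big)&<0\quad\text{on }\B_r(z),\label{3.3}\\
\psi+\e&<0\quad\text{on }F\cap\{r\le|x-z|\le2r\}.\label{3.4}
\end{align}
Take $\zeta\in\CC_c^\infty(\B_{2r}(z))$ with $\zeta=1$ on $\B_r(z)$, and define
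\[
\phi_0:=\zeta\,a\,(\psi+\e)_+^k,\qquad\mO_0:=\B_{2r}(z)\cap\{\psi+\e>0\}.
\]
This is a variation with $z\in\mO_0$. By \eqref{3.3}, it descends on $\B_r(z)$.

\smallskip
\noindent{\bf Step 2.} Within $S\setminus U$, descent of $(\phi_0,\mO_0)$ can therefore fail only on the compact set
\[
E_0:=\big((S\setminus U)\cap\overline{\mO_0}\big)\setminus\B_r(z).
\]
By \eqref{3.4}, $E_0$ misses $F$, and so $E_0\sub R$. Choose a barrier $(\phi_1,\mO_1)$ with $E_0\sub\mO_1$. By compactness, $\ell\le-c<0$ on the part of $\Gamma(\phi_1,\mO_1)$ above $E_0$, and $\ell\le M$ on $\Gamma(\phi_0,\mO_0)$ for some $M>0$.

Take $\lambda>M/c$ and consider $(\phi_0+\lambda\phi_1,\mO_0\cup\mO_1)$. By Lemma \ref{Lcalc}(iii), it descends on $(S\setminus U)\setminus E_0$. Since $E_0\sub\mO_1$, the same lemma gives $\ell\le M-\lambda c<0$ on the part of its graph above $E_0$. It is therefore a barrier, and its domain contains $z$. This contradicts $z\in F$ and proves (i).

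\smallskip
\noindent{\bf Step 3.} For (ii), apply (i) to $E\setminus U$, and then apply Lemma \ref{Lcalc}(ii) with the set $S\setminus U$, which is closed in $G_S$. A positive multiple $\psi_E$ of the resulting map satisfies $\ell(\cdot,\Dk\psi_E)\le-\chi_E$ on $S\setminus U$. The left hand side is bounded on $U$, and \eqref{3.2} follows. \qed

\section{The boundary of the domain of a descent variation}\label{S4}

We now show that the existence of a descent variation constrains the geometry of its domain. No regularity of the boundary is assumed.

\begin{lemma}[Exterior normals are uniformly non-characteristic]\label{Lnormal}
For every $\Lambda\ge1$ there is $\theta=\theta(n,N,k,\Lambda)>0$ with the following property. Let $\mO$ be open and bounded, let $\phi\in\W^{k,\infty}_0(\mO;\R^N)$ satisfy $|\D^k\phi|\le\Lambda$, and let $\bA_k$ be a constant tensor with $|\bA_k|\le\Lambda$. Let $z\in\partial\mO$, and suppose that
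\begin{equation}\label{4.1}
\bA_k:\D^k\phi\le-\chi_\mO\quad\text{a.e.\ in a neighbourhood of }z.
\end{equation}
If $|\nu|=1$ and $\B_\rho(z+\rho\nu)\cap\mO=\emptyset$ for some $\rho>0$, then $|\bA_k[\nu]|\ge\theta$.
\end{lemma}

\pf{Lemma \ref{Lnormal}} We may assume that $z=0$, and we write $\B_r=\B_r(0)$.

\smallskip
\noindent{\bf Step 1.} We show that $\mO$ has positive lower density at $0$. Contracting $\bA_k$ with $\D^{k-1}\phi$ gives a vector field $Z$ with $\dv Z=\bA_k:\D^k\phi$. It vanishes outside $\mO$ and is Lipschitz, say with constant $L>0$. The function $m(r):=\mL^n(\mO\cap\B_r)$ is locally Lipschitz and positive for $r>0$, and $m'(r)=\mathcal H^{n-1}(\mO\cap\partial\B_r)$ for a.e.\ $r$. By \eqref{4.1}, for a.e.\ small $r$,
\[
m(r)\le-\int_{\B_r}\dv Z\,\mathrm d\mL^n\le m'(r)\max_{\partial\B_r}|Z|.
\]
Let $x\in\mO\cap\partial\B_r$ and $d:=\dist(x,\R^n\setminus\mO)$. Since $0\notin\mO$, we have $d\le r$. Hence $\B_d(x)\cap\B_r\sub\mO\cap\B_r$ contains a ball of radius $d/2$. It follows that $|Z(x)|\le Ld\le C_nL\,m(r)^{1/n}$. Therefore $(m^{1/n})'\ge(nC_nL)^{-1}$ a.e.\ near $0$, and for some $c_0>0$
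\begin{equation}\label{4.2}
m(r)\ge c_0r^n\quad\text{for all small }r.
\end{equation}

\noindent{\bf Step 2.} Fix $\kappa\in(0,1)$, write $x':=x-(x\cdot\nu)\nu$, and consider the flat cylinders
\[
Q_r:=\{|x\cdot\nu|<\kappa r,\ |x'|<r\}.
\]
Fix $\eta\in\CC_c^\infty(-2,2)$ with $0\le\eta\le1$ and $\eta=1$ on $[-1,1]$. Set
\[
\zeta(x):=\eta\Big(\frac{x\cdot\nu}{\kappa r}\Big)\,\eta\Big(\frac{|x'|}{r}\Big).
\]
In $\D^k\zeta$, the term in which all derivatives fall on the first factor is a multiple of $\nu^{\otimes k}$. Every other term is bounded by $C\kappa(\kappa r)^{-k}$. Thus
\[
|\bA_k:\D^k\zeta|\le C(\kappa r)^{-k}\big(|\bA_k[\nu]|+\kappa\big),
\]
with $C=C(n,N,k,\Lambda)$. If $r\le\kappa\rho/2$ and $x\in Q_{2r}$, the point $x'+2\kappa r\nu$ lies in $\B_\rho(\rho\nu)$, and hence outside $\mO$. By \eqref{2.1}, we have $|\phi|\le\Lambda(4\kappa r)^k\chi_\mO$ on $Q_{2r}$. We now test \eqref{4.1} with $\zeta$ and integrate by parts $k$ times. For all small $r$, this gives
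\[
\mL^n(\mO\cap Q_r)\le\int|\phi|\,|\bA_k:\D^k\zeta|\,\mathrm d\mL^n\le C_1\big(|\bA_k[\nu]|+\kappa\big)\,\mL^n(\mO\cap Q_{2r}),
\]
where $C_1=C_1(n,N,k,\Lambda)$.

If $C_1(|\bA_k[\nu]|+\kappa)\le2^{-n-1}$, iteration yields $\mL^n(\mO\cap Q_{2^{-j}r})=O(2^{-j(n+1)})$ as $j\to\infty$. Since $Q_s\supseteq\B_{\kappa s}$, this contradicts \eqref{4.2}. As $\kappa$ was arbitrary, the lemma holds with $\theta:=2^{-n-1}/C_1$. \qed

\begin{proposition}[Separation from characteristic sets]\label{Psep}
Let $(\phi,\mO)$ descend on a non-empty compact set $K\sub\overline\mO$. Then there is $\delta>0$ such that $\dist(F,K)\ge\delta$ for every characteristic set $F$ which is closed in $\Om$ and disjoint from $\overline\mO$.
\end{proposition}

\pf{Proposition \ref{Psep}} Let $c,r$ be given by Lemma \ref{Lcalc}(i). After multiplying $\phi$ by a positive constant, we may take $c=2$. Choose $\Lambda\ge1$ which bounds $|\D^k\phi|$, and also bounds $|\bA|$ whenever $\bA\in\mA(x)$ and $\dist(x,K)\le r$. Let $\theta$ be given by Lemma \ref{Lnormal}. Fix $\e\in(0,1)$ such that
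\begin{equation}\label{4.3}
\big|\bA_k[\nu+e]-\bA_k[\nu]\big|<\theta\quad\text{whenever }|\bA_k|\le\Lambda,\ |\nu|=1,\ |e|\le\e,
\end{equation}
and set $\delta:=\e r/4$.

Suppose that $F$ is as in the statement and that $\dist(y,K)<\delta$ for some $y\in F$. Consider
\[
g(x,z):=|x-z|+\e\sqrt{|x-y|^2+\delta^2},\qquad(x,z)\in F\times\overline\mO.
\]
Its infimum is less than $2\delta$. Where $g\le2\delta$ we have $|x-y|\le r/2$, and so $\dist(x,K)\le3r/4$. This sublevel set is therefore compact, and $g$ attains its minimum at some $(x,z)$, with $0<|x-z|\le2\delta<r$.

The point $z$ is a nearest point of $\overline\mO$ to $x$. Hence $z\in\partial\mO$, and $\mO$ has an exterior ball at $z$ in the direction $\nu:=(x-z)/|x-z|$. The function $g(\cdot,z)$ is smooth near $x$ and has a minimum over $F$ at $x$. Its gradient there is $\nu+e$, with $|e|\le\e$. Since $F$ is characteristic, there is $\bA\in\mA(x)$ with $\bA_k[\nu+e]=0$. By \eqref{4.3}, $|\bA_k[\nu]|<\theta$.

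On the other hand, $\bA:\Dk\phi\le-2$ a.e.\ on $\mO\cap\B_r(x)$, and $z\in\B_r(x)$. The derivatives of $\phi$ of order less than $k$ are continuous and vanish at $z$. Hence \eqref{4.1} holds, and Lemma \ref{Lnormal} gives $|\bA_k[\nu]|\ge\theta$. This is a contradiction. \qed

\section{Variational characterisation of absolute minimisers}\label{S5}

\pf{Theorem \ref{T1}} Step 1 proves countability and Step 2 the necessity of (A). Steps 3 and 4 prove the statement about a fixed height. Together, these give the theorem.

\smallskip
\noindent{\bf Step 1.} \emph{There are at most countably many summits.}

Let $S$ be a summit of height $t$ with core $C$. Choose a finite union $W$ of balls with rational centres and radii, such that $C\sub W\sub G_S$. Then $t=\max_Wh$. Let $F\sub\{h\ge t\}\setminus W$ be characteristic and closed in $\Om$. The set $F\cap S=F\cap G_S$ is characteristic, is closed in $S$, and misses $C$. By (S2) it is empty. Hence, by (S1), $\{h\ge t\}\setminus S$ is the largest such set $F$. Thus $W$ determines $S$, and there are only countably many sets $W$.

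\smallskip
\noindent{\bf Step 2.} \emph{Absolute minimisers satisfy} (A).

Suppose that (A) fails. By Lemma \ref{Lchar}(iii), there are $t\in\R$, a point $z\in F:=\{h\ge t\}$ and a smooth $\psi$, such that $\psi|_F$ has a local maximum at $z$ and $\nu:=\D\psi(z)$ is not characteristic at $z$. In particular $\nu\ne0$. For $\rho>0$, the set $\B$ on which
\[
p(x):=2\rho\,\nu\cdot(x-z)-|x-z|^2
\]
is positive is a ball with $z\in\partial\B$. If $\rho$ is small, then $\B\Subset\Om$ and, by Taylor's formula, $\psi>\psi(z)$ on $\overline\B\setminus\{z\}$. For small $\rho$ it follows that $\overline\B\cap F=\{z\}$. So $z$ is the only maximum point of $h$ on $\overline\B$.

Take $a$ as in \eqref{3.1} and set $\phi:=a\,p_+^k$. The only point of $\Gamma(\phi,\B)$ above $z$ has jet $(0,\dots,0,k!(2\rho)^ka\otimes\nu^{\otimes k})$. Thus $(\phi,\B)$ descends on $\{z\}$. By Lemma \ref{Ldescent}, $u$ does not minimise on $\B$.

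\smallskip
\noindent{\bf Step 3.} \emph{If} (A) \emph{holds and $u$ does not minimise on $\mO$, then some summit of height $t:=\E_\infty(u,\mO)$ carries no multiplier.}

By Lemma \ref{Ldescent}, some variation $(\phi,\mO)$ descends on $K:=\overline\mO\cap\{h\ge t\}$. Let $\mathcal F$ be the family of all characteristic subsets of $\{h\ge t\}\setminus K$ which are closed in $\Om$. Let $F^*$ be the closure in $\Om$ of their union. The members of $\mathcal F$ miss $\overline\mO$, so Proposition \ref{Psep} gives $F^*\cap K=\emptyset$. By Lemma \ref{Lchar}(ii), $F^*$ is characteristic. It is therefore the largest member of $\mathcal F$. Set
\[
S:=\{h\ge t\}\setminus F^*\supseteq K.
\]
By (A) and Lemma \ref{Lchar}(iii), we have $\{h\ge s\}\in\mathcal F$ for all $s>t$. Hence $S\sub\{h=t\}$, and (S1) holds. If $E\sub S\setminus K$ is characteristic and closed in $S$, then $E\cup F^*\in\mathcal F$, and so $E=\emptyset$. Thus $S$ is a summit with core $K$.

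Suppose that $\sigma$ is a multiplier on $S$. We have $\overline\mO\sub G_S$ and $S\cap\overline\mO=K$, so $(\phi,\mO)$ descends on $S$. Let $\psi$ and $b$ be given by Lemma \ref{Lcalc}(ii), with $G=G_S$ and $E=S$. By \eqref{1.4},
\[
0=\int\bA:\Dk\psi\,\mathrm d\sigma\le-\int b\,\mathrm d\sigma.
\]
Hence $\sigma(U)=0$ for some open set $U$ with $K\sub U\Subset G_S$. Testing \eqref{1.4} with the maps $\psi_E$ of \eqref{3.2} gives $\sigma(E)\le M_E\,\sigma(U)=0$ for every compact $E\sub S$. So $\sigma=0$, a contradiction.

\smallskip
\noindent{\bf Step 4.} \emph{If $u$ minimises on every $\mO\Subset\Om$ with $\E_\infty(u,\mO)=t$, then every summit $S$ of height $t$ carries a multiplier.}

Let $C$ be a core of $S$. Choose open sets $U$ and $G_j\Subset G_S$ with $C\sub U\sub G_1\sub G_2\sub\cdots$ and $\bigcup_jG_j=G_S$. Consider the locally compact space
\[
\mathcal G:=\{(x,\bA):x\in S,\ \bA\in\mA(x)\}.
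\]
Its projection onto $S$ is proper.

Fix $j$. Apply Proposition \ref{Pbarrier}(i) to $(S\cap\overline{G_j})\setminus U$ to obtain a variation $(\phi,\mO')$, and set $\mO:=\mO'\cup G_j$. Every point of $S\setminus U$ lies in $\mO'$ or outside $\overline{G_j}$, so $\mO$ and $\mO'$ coincide near it. Hence $(\phi,\mO)$ still descends on $S\setminus U$. Since $C\sub\mO\Subset G_S$, we have $\E_\infty(u,\mO)=t$ and $\overline\mO\cap\{h=t\}=\overline\mO\cap S$. The set
\[
\mathcal Z:=\{(x,\bA,\bY):(x,\bA)\in\mathcal G,\ (x,\bY)\in\Gamma(\phi,\mO)\}
\]
is non-empty and compact. Consider the linear subspace of $\CC(\mathcal Z)$ formed by the functions
\[
(x,\bA,\bY)\longmapsto\bA:\big(\lambda\bY+\Dk\psi(x)\big),\qquad\lambda\in\R,\quad\psi\in\CC_c^\infty(G_j;\R^N).
\]
The graph $\Gamma(\lambda\phi+\psi,\mO)$ consists of the points $(x,\lambda\bY+\Dk\psi(x))$ with $(x,\bY)\in\Gamma(\phi,\mO)$. Since $u$ minimises on $\mO$, Lemma \ref{Ldescent} shows that the subspace contains no strictly negative function. By the Hahn--Banach and Riesz theorems, it is annihilated by a probability measure on $\mathcal Z$.

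This measure integrates $\bA:\bY$ to zero, while $\bA:\bY<0$ wherever $x\notin U$. So it gives positive mass to $\{x\in U\}$. Projecting it onto $\mathcal G$ and rescaling, we obtain a finite measure $\mu_j\ge0$ with
\[
\mu_j(\{x\in U\})=1,\qquad\int_{\mathcal G}\bA:\Dk\psi(x)\,\mathrm d\mu_j=0\quad\text{for all }\psi\in\CC_c^\infty(G_j;\R^N).
\]

Let $E\sub S$ be compact. For large $j$ we may take $\psi=\psi_E$, and \eqref{3.2} gives $\mu_j(\{x\in E\})\le M_E$. Hence a subsequence of $(\mu_j)$ converges vaguely to a Radon measure $\mu$ on $\mathcal G$. The set $\{x\in\overline U\}$ is compact in $\mathcal G$, so $\mu(\{x\in\overline U\})\ge1$. For $\psi\in\CC_c^\infty(G_S;\R^N)$, the function $\bA:\Dk\psi(x)$ is continuous and compactly supported on $\mathcal G$. Its integral with respect to $\mu$ therefore vanishes.

Let $\sigma\neq0$ be the projection of $\mu$ onto $S$. Disintegrate $\mu$ into probability measures on the fibres $\mA(x)$, and let $\bA(x)$ be their barycentres. Since $\mA(x)$ is compact and convex, $\bA(x)\in\mA(x)$ for $\sigma$-a.e.\ $x$. Then \eqref{1.4} holds, and $\sigma$ is a multiplier. \qed

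\section{Explicit forms of the Euler--Lagrange conditions}\label{S6}

We use three classical results.
\begin{itemize}
\item \emph{Bony's theorem} \cite[\S2]{B}. Let $F$ be closed in $\Om$ and let $V$ be a locally Lipschitz vector field. Suppose that $V(x)\cdot(y-x)=0$ whenever a ball in $\Om\setminus F$ with centre $y$ has $x\in F$ on its boundary. Then every integral curve of $V$ which meets $F$ lies in $F$.
\item \emph{The Chow--Rashevskii theorem.} If smooth vector fields and their iterated brackets span $\R^n$ at each point of a connected open set, that set is a single orbit.
\item \emph{H\"ormander's theorem} \cite{H1}. For such fields $V_\alpha$, the operator $\sum_\alpha(V_\alpha\cdot\D)^2+V_0\cdot\D+c$ is hypoelliptic for all smooth real $V_0$ and $c$.
\end{itemize}

\pf{Theorem \ref{T2}} (i) Let $F$ be closed in $\Om$, with $\emptyset\ne F\ne\Om$. Since $\Om$ is connected, some $y\in\Om\setminus F$ has a nearest point $x$ in $F$. Testing with $-|\cdot-y|^2$ at $x$ shows that $F$ is not characteristic. So the only characteristic sets closed in $\Om$ are $\emptyset$ and $\Om$. By Lemma \ref{Lchar}(iii), condition (A) says that $h$ is constant. In that case $\Om$ is the only summit, and any point is a core. Theorem \ref{T1} now applies.

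\smallskip
(ii) A union of orbits is characteristic, as we see by differentiating a test function along integral curves. Conversely, a characteristic set closed in $\Om$ is a union of orbits, by Bony's theorem. The first assertion follows from Lemma \ref{Lchar}(iii). Assume now that (A) holds.

Let $S$ be a summit of height $t$ with core $C$, and take an open set $U$ with $C\sub U\Subset G_S$. By (S1), $S$ is relatively open in $\{h\ge t\}$ and is a union of orbits. By continuity of the flows, the closure in $S$ of any of these orbits is again a union of orbits. It therefore meets $C$, and so the orbit itself meets $U$. Thus $S$ is the union of the orbits through the compact set $S\cap\overline U$.

Conversely, let $S$ be relatively open in $\{h\ge t\}$, and be the union of the orbits through a non-empty compact set $C\sub\{h=t\}$. Then $S\sub\{h=t\}$. The set $F:=\{h\ge t\}\setminus S$ is closed in $\Om$ and is a union of orbits, which gives (S1). Let $E\ne\emptyset$ be characteristic and closed in $S$. Then $E\cup F$ is characteristic and closed in $\Om$. Hence $E$ is a union of orbits, and it meets $C$. This gives (S2).

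\smallskip
(iii) There is a single orbit. By (ii), condition (A) says that $h$ is constant, and then $\Om$ is the only summit. Equation \eqref{1.4} reads
\[
P_\alpha\sigma:=V_\alpha\cdot\D\sigma+(\dv V_\alpha-c_\alpha)\sigma=0,\qquad\alpha=1,\dots,N.
\]
A multiplier satisfies $\sum_\alpha P_\alpha^2\sigma=0$, so it is smooth by H\"ormander's theorem. It solves a linear homogeneous ODE along each integral curve, so its zero set is a union of orbits. Hence $\sigma>0$, and $f:=\log\sigma$ solves the stated system. Conversely, if $f$ solves that system, then $e^f\mL^n$ is a multiplier.

\smallskip
(iv) Here $\bA=(0,2\D u)$, and part (i) applies. Let $\sigma$ be a multiplier on $\Om$. By approximation, \eqref{1.4} holds for test maps in $\CC^1_c$. Given $\xi\in\CC_c^\infty(\Om;\R^n)$, take $\psi:=\D u(\D u^\top\D u)^{-1}\xi$. Then
\[
\D u:\D\psi=\dv(\D u^\top\psi)-\Delta u\cdot\psi=\dv\xi-\omega_u\cdot\xi.
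\]
Thus $\D\sigma=-\omega_u\sigma$ in the sense of distributions, with $\omega_u$ continuous. In particular $\D\sigma$ is a measure, so $\sigma$ is a function of locally bounded variation. Repeated use of the equation and the Sobolev embedding gives $\sigma\in\CC^1(\Om)$. Integrating the equation along segments gives $\sigma>0$. So a multiplier exists if and only if
\begin{equation}\label{6.1}
\Delta u+\D u\,\D f=0\quad\text{for some }f\in\CC^1(\Om),
\end{equation}
the correspondence being $\sigma=e^f$. Condition \eqref{6.1} says that $[\![\D u]\!]^\perp\Delta u=0$ and $\omega_u=-\D f$. For an immersion, the first equation of \eqref{1.3} says that $h$ is constant. \qed

\begin{example}[A second order absolute minimiser]
Let $n=k=2$, $N=1$ and $\HH=|\D^2u|^2$, so that \eqref{1.2} is the $\infty$-Polylaplacian of \cite{KP}. Consider the $\CC^2$ function
\[
u=|x_1|^{12/5}-|x_2|^{12/5}
\]
(cf.\ \cite{KP}). Up to positive constant factors, $\D^2u=\operatorname{diag}(|x_1|^{2/5},-|x_2|^{2/5})$ and $h=|x_1|^{4/5}+|x_2|^{4/5}$. Equation \eqref{1.2} holds off the axes, and on the axes no smooth function touches $h$ from above. Since $h$ has no local maximum, Corollary \ref{C1} shows that $u$ is an absolute minimiser on $\R^2$.
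\end{example}

\begin{example}[Yu's counterexample \cite{Y}]
Let $\HH=|u'|^2-u$ and $u=(x-1)^2/4$ on $(0,2)$. Then $h\equiv0$, so (A) holds. We have $V_1=x-1$ and $c_1=-1$, and $(0,2)$ is a summit. Equation \eqref{1.4} is $((x-1)\sigma)'=-\sigma$. On each side of $1$, it forces $\sigma$ to be a multiple of $|x-1|^{-2}$. A Radon measure solving it is therefore concentrated at $1$, and then the equation gives $\sigma=0$. So $u$ fails to be an absolute minimiser because (B) fails.
\end{example}

\section{Non-locality of absolute minimality}\label{S7}

In this section $n,N\ge2$, and $\HH$ is either of the two supremands of Theorem \ref{T3}. Set $\gamma(s):=(\cos s,\sin s,0,\dots,0)\in\R^N$.

\begin{lemma}[Maps into a circle]\label{Lcircle}
Let $w\in\CC^\infty(\Om)$ satisfy $\D w\ne0$ and $\D w\cdot\D(|\D w|^2)=0$ everywhere, and let $u:=\gamma\circ w$.
\begin{itemize}
\item[\emph{(i)}] We have $h=|\D w|^2$, Theorem \ref{T2}\emph{(ii)} applies, and the orbits are the gradient lines of $w$ in $\Om$. The map $u$ is an absolute minimiser on $\Om$ if and only if it has no summit.
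\item[\emph{(ii)}] Let $\pi$ be a submersion from $\Om$ into a manifold, constant along gradient lines, and suppose that $h=q\circ\pi$. If $S$ is a summit of height $t$, then $\pi(S)$ is a non-empty compact subset of $\{q=t\}$ which is relatively open in $\{q\ge t\}$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{Lcircle}} The operator norm is at most the Euclidean norm, with equality at the rank-one matrix $\D u=\gamma'(w)\otimes\D w$. So for both supremands we have $h=|\D w|^2$ and $\mA=\{(0,2\D u)\}$. The fields $V_\alpha=2\gamma_\alpha'(w)\D w$ never vanish simultaneously. Hence the orbits are the gradient lines, and (A) holds.

Since $|u|=1$, we have $\D u:\D(\zeta u)=\zeta h$ for every scalar test function $\zeta$. As $h>0$, equation \eqref{1.4} forces $\sigma=0$. So no summit carries a multiplier, and (i) follows from Theorem \ref{T1}.

In (ii), the set $\pi(S)$ is compact by Theorem \ref{T2}(ii). It equals $\pi(G_S)\cap\{q\ge t\}$, and $\pi(G_S)$ is open. \qed

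\pf{Theorem \ref{T3}} We write $x=(y,z)\in\R^{n-1}\times\R$.

\smallskip
\noindent{\bf Step 1.} \emph{Proof of} (iii). Apply Lemma \ref{Lcircle} with $w=z$, $\pi(x)=y$ and $q\equiv1$. Since $\R^{n-1}$ has no non-empty compact open subset, there is no summit. So $u=\gamma(z)$ is an absolute minimiser. However, $\Delta u=-u$ is non-zero and orthogonal to the range of $\D u$.

\smallskip
\noindent{\bf Step 2.} \emph{The examples on $\R^n\setminus\{0\}$.} Take $w=|x|$, $\pi(x)=x/|x|\in\mathbb S^{n-1}$ and $q\equiv1$. The whole of $\R^n\setminus\{0\}$ is the union of the orbits through the unit sphere, so it is a summit. Hence $u=\gamma(|x|)$ is not an absolute minimiser. Now restrict $u$ to a ball not containing the origin. A summit there would project onto a non-empty, compact, open and proper subset of the connected sphere $\mathbb S^{n-1}$. This is impossible, so $u$ is an absolute minimiser on each such ball.

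For $n=2$ and the Euclidean norm, use polar coordinates and consider
\[
u:=r^{1+i}e^{i\vartheta}\in\mathbb C=\R^2\sub\R^N.
\]
As a map into $\R^2$ it has Jacobian $1$, and $|\D u|^2=3$. With $f:=\log r-3\vartheta$, we compute
\[
\Delta u=(2i-1)\frac u{r^2},\qquad\D u\,\D f=\big((1+i)-3i\big)\frac u{r^2}=-\Delta u.
\]
Thus \eqref{6.1} holds on every simply connected subdomain of $\R^2\setminus\{0\}$, and $u$ is an absolute minimiser there by Theorem \ref{T2}(iv). But $\omega_u$ has a non-zero period around the origin, so $u$ is not an absolute minimiser on $\R^2\setminus\{0\}$. Indeed, $u$ agrees with the identity on the boundary of $\{1<r<e^{2\pi}\}$, and the identity has energy $2$. Non-minimising eikonal maps of annuli go back to \cite{KS}; the point here is that this one is locally absolutely minimising.

\smallskip
\noindent{\bf Step 3.} \emph{Prescribing the energy density.} Let $g$ be real analytic near $0\in\R^{n-1}$, with $g(0)>0$. Where $w_z\ne0$, the equation $\D w\cdot\D(|\D w|^2)=0$ is equivalent to
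\begin{equation}\label{7.1}
w_{zz}=-\frac{2w_z\,\D_yw\cdot\D_yw_z+\D^2_yw:\D_yw\otimes\D_yw}{w_z^2}.
\end{equation}
The Cauchy--Kovalevskaya theorem gives an analytic solution near the origin with $w(y,0)=0$ and $w_z(y,0)=g(y)$. The field $\D w$ is transversal to $\{z=0\}$. By the flow-box theorem, each point $x$ of a small ball $\B_R=\B_R(0)$ is joined by a short gradient line to a point $(\pi(x),0)$. The map $\pi$ is a submersion, it is constant along gradient lines, and we may assume that it takes values in $\{|y|<1/2\}$. Since $|\D w|$ is constant along gradient lines,
\[
h=|\D w|^2=q\circ\pi\quad\text{on }\B_R,\qquad q:=g^2.
\]
If $g$ depends analytically on a parameter $\rho$, we treat $\rho$ as an additional independent variable in both theorems. We may then use the same $R\in(0,1/2)$ for all $|\rho|<R$.

\smallskip
\noindent{\bf Step 4.} \emph{The example on a ball, for $n\ge3$.} In Step 3 take
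\[
g(y):=1-(|y|^2-\rho^2)^2,\qquad\rho:=R/2,
\]
and set $u:=\gamma\circ w$ on $\B_R$. On $\{|y|<1/2\}$ we have $0<g\le1$. The local maxima of $q$ there are exactly the points of the sphere $\Sigma:=\{|y|=\rho\}$, on which $q=1$.

By transversality, the union $W$ of the orbits in $\B_R$ which meet $\{z=0\}$ is open. The union of the orbits through $\Sigma\times\{0\}$ equals $W\cap\{h\ge1\}$, and so it is a summit. Hence $u$ is not an absolute minimiser on $\B_R$.

Every point of $\B_R$ has an open neighbourhood $\Om'$ with $\Sigma\not\sub\pi(\Om')$. By Lemma \ref{Lcircle}(ii), a summit of $u|_{\Om'}$ would project onto a non-empty, compact and relatively open proper subset of $\Sigma$. This is impossible, because $\Sigma$ is connected for $n\ge3$. So $u$ is an absolute minimiser on $\Om'$. This completes the proof of (i).

\smallskip
\noindent{\bf Step 5.} \emph{Proof of} (ii). In Step 3 take $g(y):=1-|y|^{2m}$, and set $u:=\gamma\circ w$ on $\B_R$. Near the origin, write $w=z+\sum_{j\ge1}v_j(y)z^j$, so that $v_1=-|y|^{2m}$. Equation \eqref{7.1} expresses $v_{j+2}$ through $v_1,\dots,v_{j+1}$, and each term contains two factors which are first derivatives of these functions. Since $2(2m-1)\ge2m$, induction shows that every $v_j$ is $O(|y|^{2m})$. By analyticity, $w-z$ and its derivatives of order at most $2m-1$ vanish on the axis $I:=\B_R\cap\{y=0\}$.

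In particular, $I$ is a gradient line and $I=\{\pi=0\}=\{h\ge1\}$. For every $r\in(0,R]$, the set $I\cap\B_r$ is a summit of $u|_{\B_r}$. So $u$ is not an absolute minimiser on any neighbourhood of the origin.

At points of $I$, the $m$-jet of $u$ equals that of $\gamma(z)$, which is an absolute minimiser by Step 1. On $\B_R\setminus I$ the function $h$ has no critical point, so $u$ itself is an absolute minimiser there, by Corollary \ref{C1}. \qed

\begin{remark}[The role of the $\CC^k$ hypothesis]\label{Rlip}
Let $n=N=2$ and $u(x):=(x_1,|x_1|)$, so that $h=|\D u|^2=2$ a.e. On $\{x_1=0\}$, define $h:=2$ and let $\mA$ be the convex hull of its two one-sided limits. The characteristic vectors are then those orthogonal to $e_1$, at every point. Hence (A) holds and, as in Step 1 above, there is no summit. Nevertheless, on $\mO:=\{|x_1|+|x_2|/2<1\}$ the map $(x_1,1-|x_2|/2)$ has the same boundary values as $u$ and has energy at most $5/4$. So in Theorem \ref{T1} the continuity of $\D^ku$ cannot simply be replaced by that of $h$.
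\end{remark}

\end{document}
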